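# The Exact Prophet Inequality for Every Profile of Sampling Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gravin, Li, and Tang (WINE 2022) studied the single-choice prophet inequality in which each distribution yields one sample with probability $p$. They showed that $\frac{p}{1+p}$ is the best ratio that holds for every number of boxes. We let each of $n$ boxes have its own known sampling probability $p_j$. As in their work, the arrival order is fixed, the boxes are sampled independently, and a missing sample is recorded as $0$. We prove that the optimal competitive ratio is exactly $\frac{1}{1+d_n}$, where
$$d_1=0,\qquad d_{j+1}=\max\{d_j,\ 1+(1-p_j)d_j\}.$$
For a common probability $p\in(0,1)$ this equals $\frac{p}{1+p-(1-p)^{n-1}}$. So the known guarantee can be improved for every $n$, to this value and no further. If the algorithm can also tell a missing sample from a sampled zero, the formula is still attainable and is within a factor of $2$ of optimal.

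## 1 Introduction

In the prophet inequality, an algorithm inspects independent nonnegative values $X_1,\dots,X_n$ one at a time and may keep one of them. A rejected value is lost. The benchmark is $\mathbb E[\max_j X_j]$. With known distributions the optimal competitive ratio is $\frac12$ [11, 13]. Azar, Kleinberg, and Weinberg [2] asked what can be done with samples in place of distributions, and Rubinstein, Wang, and Weinberg [12] showed that one sample per box already gives $\frac12$.

Gravin, Li, and Tang [8] allowed samples to be missing. In their $p$-sample model, each box yields a sample independently with probability $p$. Their Max-Sample algorithm is $\frac p{1+p}$-competitive, and they gave a matching lower bound as $n\to\infty$.

This leaves open how much more is possible in a given market. As $p\to0$ with $n$ fixed, the guarantee vanishes, although a uniformly random box gives $\frac1n$. Moreover, data is rarely missing at a uniform rate: a regular customer almost surely has a record, and a new one has none. Applying [8] with the smallest rate gives nothing once a single box has rate zero.

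### 1.1 Our Contributions

**Model and Result.** Box $j$ yields a sample independently with probability $p_j$. The algorithm knows the arrival order and the *profile* $\mathbf p=(p_1,\dots,p_n)$, and a missing sample is recorded as $0$. We determine the optimal ratio for every profile (Theorem 2.1). The table lists some special cases (Corollary 6.1). A box is *interior* if it is neither first nor last.

| Profile | Optimal ratio |
|---|---|
| All rates equal to $p>0$ | $\dfrac{p}{1+p-(1-p)^{n-1}}$ |
| $k$ interior boxes have rate $0$, the other interior boxes have rate $1$ | $\dfrac1{k+2}$ |
| $k\ge1$ boxes of rate $0$, then $N\to\infty$ boxes of rate $p>0$ | $\dfrac1{1+\max\{k,1/p\}}$ |
| The same boxes in reverse order | $\dfrac1{k+1/p}$ |
| The best profile with $s$ expected samples, when $\frac{n-1}{s+1}$ is an integer | $\dfrac{s+1}{n+s}$ |

The first row tends to $\frac1n$ as $p\to0$, equals $\frac12$ at $p=1$, and tends to $\frac p{1+p}$ as $n\to\infty$. The third row shows that up to $1/p$ unsampled boxes cost nothing in the limit if they arrive first. For every profile, the optimal ratio is independent of the rates of the first and last boxes.

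Our guarantee holds box by box. At every value, each box is accepted with at least $\frac1{1+d_n}$ times the probability that the prophet picks it.

In the *flagged* variant, the algorithm is also told which samples are missing. Flags do not change the limit $\frac p{1+p}$ of [8], but we show that they can change the optimum of a finite profile. They gain at most a factor of $2$. They gain nothing in the second row, and a factor $1+o(1)$ at most in the last row when $s=o(n)$ (Theorem 6.2). We do not determine the flagged optimum for every profile.

**Techniques.** Call a box a *candidate* if its value exceeds all earlier values and is at least all later samples. We want to accept each candidate with the same conditional probability. With known distributions, one divides the target probability by the probability of not having stopped yet [1, 7]. When every box has a sample, Kaplan and Naori [9] and Cristi and Zhang [5] implement this by reshuffling past values with their samples. Our candidate rule and box-by-box guarantee are close in spirit to theirs. However, a box without a sample cannot be reshuffled.

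We do not estimate the probability of having stopped. We record the probability spent so far in a *ledger*, and add fictitious charges that make the mean of the ledger a known constant for all distributions. Each candidate receives what the ledger leaves over. The charges are placed so that the ledger never exceeds the budget.

The lower bound uses a deterministic geometric ladder of unknown length, followed by one rare large value. Both ingredients are standard. Choosing which boxes carry the ladder produces the same recursion as the algorithm. For a common rate $p$, it comes within a factor $1+\varepsilon$ of $\frac p{1+p}$ with $O(\frac1p\log\frac1\varepsilon)$ boxes.

### 1.2 Further Related Works

Correa, Dütting, Fischer, and Schewior [4] studied few samples from identical distributions. Kaplan, Naori, and Raz [10] and Correa et al. [3] studied secretary problems in which a random part of an adversarial input is revealed in advance. There the revealed elements cannot be selected, whereas here a sampled box still arrives with a fresh value.

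Dughmi, Livanos, and Nuti [6] proved that one sample per element does not allow a $\frac12$-balanced online contention resolution scheme for a single item. This is consistent with our guarantee, which is relative to the event of being the maximum and not to arbitrary activation events.

## 2 Preliminaries

**$\mathbf p$-Sample Prophet Inequality.** There are $n\ge2$ boxes with unknown nonnegative distributions of finite mean. Box $j$ has a value $X_j$, a second draw $X_j'$ from the same distribution, and a bit $R_j$ with $\Pr[R_j=1]=p_j$. All these variables are independent. The algorithm knows $\mathbf p$ and receives the samples $S_j=R_jX_j'$ for all $j$. It then sees $X_1,\dots,X_n$ in order and may stop at one of them.

A possibly randomized algorithm is $c$-competitive if its expected reward is at least $c\cdot\mathbb E[\max_jX_j]$ for all distributions. Let $\rho(\mathbf p)$ be the supremum of the achievable $c$. Let $j^*$ be the first index at which the maximum value occurs. We write $a\vee b=\max\{a,b\}$ and $\mathbb E[Y;\mathcal E]=\mathbb E[Y\mathbf 1_{\mathcal E}]$.

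Define
$$d_1=0,\qquad d_{j+1}=\max\{d_j,\ 1+(1-p_j)d_j\}\quad(1\le j<n).\tag{1}$$
This sequence is nondecreasing, and $d_2=1$. Put $q_j=\min\{p_j,1/d_j\}$, with $1/0=\infty$. Then
$$d_{j+1}=1+(1-q_j)d_j.\tag{2}$$

**The Ledger.** A *history* is a list $h=((x_1,s_1),\dots,(x_{j-1},s_{j-1}))$ of at most $n-1$ pairs of nonnegative numbers, each a value and a sample. Let $m(h)=\max_ix_i$, with $m(\emptyset)=-\infty$. For $z>m(h)$, the *truncation* $h^z$ replaces every sample $s_i\ge z$ by the value $x_i$ of the same box. Truncation does not change the values.

We define a ledger $U$ and an allowance $A$ by recursion on the length of the history. Their argument $t\ge0$ stands for the largest sample of the boxes after the history. Set $U(\emptyset,t)=0$. For $h$ of length $j-1$ and $x>m(h)$, set
$$A(h,x,t)=\begin{cases}1&\text{if }t>m(h),\\ 1+d_j-U(h^x,t)&\text{if }t\le m(h).\end{cases}\tag{3}$$
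For $j<n$, let $h\circ(x,s)$ be $h$ extended by an arbitrary pair $(x,s)$, and set
$$U(h\circ(x,s),t)=U(h,t\vee s)+\begin{cases}A(h,x,t\vee s)&\text{(i) if }t\le m(h)<x,\\ d_{j+1}&\text{(ii) if }m(h)<t\le x,\\ d_{j+1}-d_j&\text{(iii) if }t\le m(h)\text{ and }x\le m(h),\\ 0&\text{(iv) if }m(h)<t\text{ and }x<t.\end{cases}\tag{4}$$
We call the second summand the *charge*. If $m(h)<x<z$, then $(h^z)^x=h^x$, and hence
$$A(h^z,x,t)=A(h,x,t).\tag{5}$$

**Definition 2.1 (Ledger algorithm).**

1. For each $j$ with $q_j<p_j$, independently reset $S_j$ to $0$ with probability $1-q_j/p_j$.
2. Draw $\theta$ uniformly from $(0,1+d_n]$.
3. Write $H_j=((X_1,S_1),\dots,(X_j,S_j))$, $M_j=m(H_j)$, and $T_j=\max_{\ell>j}S_\ell$, with $T_n=0$. When box $j$ arrives, compute
$$w_j=\begin{cases}A(H_{j-1},X_j,T_{j-1})&\text{if }X_j>M_{j-1}\text{ and }X_j\ge T_j,\\0&\text{otherwise.}\end{cases}$$
4. Stop at the first $j$ with $w_1+\dots+w_j\ge\theta$, if there is one.

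The algorithm accesses values and samples only through comparisons. By (5), it suffices to tabulate $A(H_{i-1},X_i,t)$ for $t$ equal to $0$ or an observed number. This takes $O(n^3)$ operations.

**Theorem 2.1.** *In the model above, $\rho(\mathbf p)=\frac1{1+d_n}$ for every $n\ge2$ and $\mathbf p\in[0,1]^n$. The Ledger algorithm attains this ratio. Moreover, for every $j$, almost surely,*
$$\Pr[\text{Ledger stops at }j\mid X_j]\ \ge\ \frac1{1+d_n}\Pr[j^*=j\mid X_j].\tag{6}$$

**Card Model.** The analysis of Ledger needs only that each pair $(X_j,X_j')$ is exchangeable, and that the $n$ pairs and the $n$ bits are mutually independent. So (6) also holds in the card model used in [8, 12], where $(X_j,X_j')$ is a uniformly random ordering of two fixed numbers.

**Roadmap.** Section 3 shows that the weights $w_j$ fit in the budget $1+d_n$. Section 4 computes their expectations and proves (6). Section 5 proves the lower bound. Section 6 treats special profiles and flags.

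## 3 Staying within the Budget

This section is deterministic.

**Theorem 3.1.** *For all values and samples, every $w_j$ is nonnegative and $\sum_{j=1}^nw_j\le1+d_n$.*

A small example shows what the ledger is for. Let $\mathbf p=(0,1,0)$, so that $1+d_3=2$. Give weight $1$ to box 1 if $X_1\ge S_2$, and weight $1$ to box 2 if $X_2>X_1$. The total is at most $2$, and its mean is exactly $1$ for all distributions. So box 3 can receive weight $1$ on average, and dividing the weights by $2$ gives a $\frac12$-competitive rule. The ledger maintains the same two properties in general: a bound on every realization, and a known mean.

**Claim 3.2.** *Let $h$ have length $j-1$, let $t\ge0$, and let $z>m(h)$. Then:*

- *(a) $U(h,t)=0$ if $t>m(h)$;*
- *(b) $0\le U(h,t)\le1+d_j$;*
- *(c) $U(h,t)\le U(h^z,t)$;*
- *(d) $0\le A(h,z,t)\le1+d_j-U(h,t)$.*

*Proof.* At any fixed length, (a)–(c) imply (d). If $t>m(h)$, then $A=1$ and $U=0$. Otherwise, (b) for $h^z$ gives the first inequality in (d), and (c) gives the second.

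We prove (a)–(c) by induction on the length. They hold for the empty history. Assume (a)–(d) at length $j-1$, and let $g=h\circ(x,s)$ have length $j$.

For (a), if $t>m(g)$, then case (iv) applies and $U(h,t\vee s)=0$.

For (b), all terms in (4) are nonnegative. In case (i), $U(g,t)\le1+d_j$ by (d). In cases (ii) and (iv), the first summand vanishes by (a), so $U(g,t)\le d_{j+1}$. In case (iii), $U(g,t)\le(1+d_j)+(d_{j+1}-d_j)$. Thus $U(g,t)\le1+d_{j+1}$ in every case.

For (c), let $z>m(g)$. Since $g$ and $g^z$ have the same values, the same case of (4) applies to both.

**Case 1: $s<z$.** Here $g^z=h^z\circ(x,s)$. The two charges agree, by (5) in case (i) and trivially otherwise. Also $U(h,t\vee s)\le U(h^z,t\vee s)$ by induction.

**Case 2: $s\ge z$.** Here $g^z=h^z\circ(x,x)$. Since $s>m(h)$, we have $U(h,t\vee s)=0\le U(h^z,t\vee x)$. In case (i), both $s$ and $x$ exceed $m(h)$, so both charges equal $1$. In the other cases the charge does not depend on the samples. ∎

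*Proof of Theorem 3.1.* Nonnegativity follows from (d). For $j<n$ we have $T_j\vee S_j=T_{j-1}$, so (4) gives
$$U(H_j,T_j)=U(H_{j-1},T_{j-1})+C_j,$$
where $C_j\ge0$ is the charge. If $w_j>0$, then case (i) or (ii) applies. In case (i), $C_j=w_j$. In case (ii), $T_{j-1}\ge T_j>M_{j-1}$, so $w_j=1\le d_{j+1}=C_j$. Therefore
$$w_1+\dots+w_{n-1}\le U(H_{n-1},T_{n-1}).$$
Finally, $w_n\le1+d_n-U(H_{n-1},T_{n-1})$, by (d) if $w_n>0$ and by (b) otherwise. ∎

## 4 Computing the Expectation

In this section $S_j$ is the sample after Step 1. We may therefore write $S_j=R_jX_j'$ with $\Pr[R_j=1]=q_j$.

**Theorem 4.1.** *For every $j$ and almost every value $x$ of $X_j$,*
$$\Pr[\text{Ledger stops at }j\mid X_j=x]=\frac{\Pr[M_{j-1}<x]\cdot\Pr[T_j\le x]}{1+d_n}.$$
*Consequently (6) holds, and Ledger is $\frac1{1+d_n}$-competitive.*

When a record value $z$ arrives, the earlier values are conditioned to lie below $z$, but their samples are not. Truncation corrects this mismatch exactly.

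**Claim 4.2.** *Fix $z>0$. Let $\tilde S_j=S_j$ if $S_j<z$, and $\tilde S_j=X_j$ otherwise. For every $u\ge0$,*
$$\Pr[\tilde S_j>u,\ X_j<z]=q_j\Pr[u<X_j<z].$$

*Proof.* If $R_j=0$, then $\tilde S_j=0$. So the left side equals
$$q_j\big(\Pr[u<X_j'<z,\ X_j<z]+\Pr[X_j'\ge z,\ u<X_j<z]\big).$$
Exchange $X_j$ and $X_j'$ in the first probability, and add the two. ∎

**Claim 4.3.** *For all $j\in[n]$ and $z,t\ge0$,*
$$\mathbb E\big[U(H_{j-1}^z,t);\ M_{j-1}<z\big]=d_j\Pr[t\le M_{j-1}<z],\tag{7}$$
$$\mathbb E\big[A(H_{j-1},z,t);\ M_{j-1}<z\big]=\Pr[M_{j-1}<z].\tag{8}$$

*Proof.* Write $H=H_{j-1}$ and $M=M_{j-1}$. For each $j$, (7) implies (8). Indeed, by (3), Claim 3.2(a) and (7), the left side of (8) is
$$\Pr[M<z,\ M<t]+(1+d_j)\Pr[t\le M<z]-d_j\Pr[t\le M<z].$$

We prove (7) by induction, for all $z$ and $t$ simultaneously. For $j=1$ both sides vanish. Assume (7) and (8) for some $j<n$, and consider (7) for $j+1$. Both sides vanish if $z=0$, so let $z>0$. Write $X=X_j$ and $\tilde S=\tilde S_j$. The pair $(X,\tilde S)$ is independent of $H$, and $H_j^z=H^z\circ(X,\tilde S)$ whenever $M_j<z$.

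The event $\{t\le M_j<z\}$ is the disjoint union of three events, which correspond to cases (i), (ii) and (iii). Their probabilities are
$$\alpha=\Pr[t\le M<X<z],\qquad\beta=\Pr[M<t\le X<z],\qquad\gamma=\Pr[t\le M<z,\ X\le M].$$
We take the expectation of each term of (4) on $\{M_j<z\}$.

*The first summand.* Condition on $(X,\tilde S)$ and apply (7) with threshold $t\vee\tilde S$. This gives
$$\begin{aligned}\mathbb E\big[U(H^z,t\vee\tilde S);\ M<z,\ X<z\big]&=d_j\Pr[t\vee\tilde S\le M<z,\ X<z]\\&=d_j\big(\alpha+\gamma-\Pr[t\le M<z,\ \tilde S>M,\ X<z]\big)\\&=d_j(\alpha+\gamma-q_j\alpha).\end{aligned}$$
The last step conditions on $M\ge t\ge0$ and applies Claim 4.2 with $u=M$.

*The charge in case (i).* Condition on $X=x<z$ and $\tilde S=s$. By (5), the charge is $A(H,x,t\vee s)$. By (8),
$$\mathbb E[A(H,x,t\vee s);\ M<x]=\Pr[M<x].$$
On the part of this event where $M<t$, the allowance equals $1$. Subtracting that part gives
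$$\mathbb E[A(H,x,t\vee s);\ t\le M<x]=\Pr[t\le M<x].$$
So case (i) contributes $\alpha$.

*The other charges.* Cases (ii) and (iii) contribute $d_{j+1}\beta$ and $(d_{j+1}-d_j)\gamma$.

By (2), the total is
$$\big(1+(1-q_j)d_j\big)\alpha+d_{j+1}\beta+d_{j+1}\gamma=d_{j+1}(\alpha+\beta+\gamma).$$
This is (7) for $j+1$. ∎

*Proof of Theorem 4.1.* By Theorem 3.1, given all values and samples, Ledger stops at $j$ with probability $w_j/(1+d_n)$. The history $H_{j-1}$ is independent of $(X_j,S_j,\dots,S_n)$, so (8) gives
$$\mathbb E[w_j\mid X_j=x,\ S_j,\dots,S_n]=\Pr[M_{j-1}<x]\cdot\mathbf 1\{T_j\le x\}.$$
Since $T_j$ is independent of $X_j$, averaging gives the stated identity. Next, $S_\ell\le X_\ell'$ for every $\ell$, so
$$\Pr[M_{j-1}<x]\Pr[T_j\le x]\ \ge\ \prod_{i<j}\Pr[X_i<x]\prod_{\ell>j}\Pr[X_\ell\le x]=\Pr[j^*=j\mid X_j=x].$$
This proves (6). Multiplying (6) by $X_j$, taking expectations and summing over $j$ gives the competitive ratio. ∎

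## 5 Matching Lower Bound

The bound applies to all randomized algorithms, including those that use the numerical values.

**Example 5.1.** *Fix $K>1$ and a nonempty set $J=\{j_1<\dots<j_m\}\subseteq[n-1]$.*

- *For $k\in[m]$, instance $I_k$ is deterministic. It has $X_{j_\ell}=K^\ell$ for $\ell\le k$, and all other values are $0$.*
- *Instance $I_*$ agrees with $I_m$, except that $X_n$ equals $K^{m+2}$ with probability $1/K$ and $0$ otherwise.*

Fix a $c$-competitive algorithm with $c>0$. Let $a_k$ be the probability that it stops at $j_k$ on $I_k$. Let $b$ be the probability that it reaches box $n$ on $I_m$.

**Claim 5.2.** *We have $a_k\ge c-\frac1K$ for all $k$, and $b\ge c-\frac2K$. This also holds if the algorithm sees $R_1,\dots,R_n$.*

*Proof.* On $I_k$, the prophet gets $K^k$ and the algorithm gets at most $a_kK^k+K^{k-1}$. This gives the first bound.

Couple the runs on $I_*$ and $I_m$ by using the same bits $R_j$ and the same coins. They agree before box $n$ unless $X_n'>0$, which has probability $1/K$. So on $I_*$ the algorithm reaches box $n$ with probability at most $b+\frac1K$, and this event is independent of $X_n$. Its expected reward is at most $K^m+(b+\frac1K)K^{m+1}$, while the prophet gets at least $K^{m+1}$. ∎

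Put $\lambda_k=\prod_{\ell=k+1}^m(1-p_{j_\ell})$.

**Claim 5.3.** *Without flags, $b+\sum_{k=1}^m\lambda_ka_k\le1$.*

*Proof.* Run the algorithm on $I_m$. With probability $\lambda_k$, none of the boxes $j_{k+1},\dots,j_m$ is sampled. Given this event, the sample vector has the same distribution as on $I_k$. The values up to box $j_k$ are also the same as on $I_k$. Hence on $I_m$ the algorithm stops at $j_k$ with probability at least $\lambda_ka_k$. The events of stopping at $j_1,\dots,j_m$ and of reaching box $n$ are disjoint. ∎

**Theorem 5.4.** *For every profile, $\rho(\mathbf p)\le\frac1{1+d_n}$.*

*Proof.* Choose $J=\{j<n:d_{j+1}>d_j\}$, which contains $1$. By (1), $d_{j+1}=1+(1-p_j)d_j$ for $j\in J$, and $d_{j+1}=d_j$ otherwise. Unrolling this recursion gives
$$d_n=\sum_{k=1}^m\lambda_k.\tag{9}$$
Claims 5.2 and 5.3 now give $(c-\frac2K)(1+d_n)\le1$. Let $K\to\infty$. ∎

Theorems 4.1 and 5.4 together prove Theorem 2.1.

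## 6 Special Profiles and Flagged Samples

**Corollary 6.1.** *In the model of Section 2:*

1. *If all rates equal $p\in(0,1]$, then $\rho=\frac p{1+p-(1-p)^{n-1}}$.*
2. *If $k$ interior rates are $0$ and the other interior rates are $1$, then $\rho=\frac1{k+2}$.*
3. *Take $k\ge1$ boxes of rate $0$ and $N$ boxes of rate $p>0$, and let $N\to\infty$. Then $\rho\to\frac1{1+\max\{k,1/p\}}$ if the $k$ boxes come first, and $\rho\to\frac1{k+1/p}$ if they come last.*
4. *If $\sum_jp_j\le s$, then $\rho\le\frac{s+1}{n+s}$. For every $s\ge0$, some such profile has $\rho=\frac1{1+D}$, where $D=\lceil\frac{n-1}{s+1}\rceil$. The two expressions agree when $\frac{n-1}{s+1}$ is an integer.*

*Proof.* For part 1, induction gives $d_j=\sum_{i=0}^{j-2}(1-p)^i\le1/p$.

For parts 2 and 3, a box of rate $0$ adds $1$ to $d$. A box of rate $p>0$ leaves $d$ unchanged if $d\ge1/p$, and otherwise multiplies the gap $1/p-d$ by $1-p$. Also $d_2=1$, and box $n$ does not enter the recursion.

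For part 4, sum the inequalities $d_{j+1}-d_j\ge1-p_jd_n$ over $j<n$. This gives $d_n\ge\frac{n-1}{s+1}$. Conversely, put $p_j=1/D$ for $D<j<n$, and $p_j=0$ otherwise. Then $d_{D+1}=\dots=d_n=D$, and $\sum_jp_j=\frac{n-1}D-1\le s$. ∎

For fixed $s>0$ and $n\to\infty$, the best profile thus gives $n\rho\to s+1$. Equal rates $s/n$ give only $n\rho\to\frac s{1-e^{-s}}$.

Now let $\rho^*(\mathbf p)$ be the optimal ratio when the algorithm also sees the flags $R_1,\dots,R_n$.

**Theorem 6.2.** *For every profile,*
$$\rho(\mathbf p)\ \le\ \rho^*(\mathbf p)\ \le\ \min\Big\{2\rho(\mathbf p),\ \frac{1+\sum_jp_j}n\Big\}.$$
*If every interior rate is $0$ or $1$, then $\rho^*(\mathbf p)=\rho(\mathbf p)$.*

*Proof.* The first inequality holds because the flags can be ignored. For the rest, take a $c$-competitive flagged algorithm with $0<c\le1$, and any set $J$ in Example 5.1.

Fix the flags and the algorithm's coins, and use them on all of $I_1,\dots,I_m$. The sample vectors of $I_{k-1}$ and $I_k$ agree unless $R_{j_k}=1$. So $[m]$ splits into $1+\sum_{k\ge2}R_{j_k}$ intervals, on each of which the sample vector is constant.

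If the algorithm stops at $j_k$ on $I_k$, then it also stops at $j_k$ on every later instance of the same interval. Hence each interval contains at most one $k$ for which it stops at $j_k$ on $I_k$. The last interval contains none if the algorithm reaches box $n$ on $I_m$. Taking expectations gives $b+\sum_ka_k\le1+\sum_{k\ge2}p_{j_k}$. By Claim 5.2, as $K\to\infty$,
$$c\,(m+1)\le1+\sum_{k=2}^mp_{j_k}.\tag{10}$$

The choice $J=[n-1]$ gives $c\le(1+\sum_jp_j)/n$. If all interior rates are $0$ or $1$, let $J$ consist of box 1 and the interior boxes of rate $0$. Then (10) matches Corollary 6.1(2).

For the factor $2$, take the set $J$ from Theorem 5.4 and apply (10) to each suffix $\{j_k,\dots,j_m\}$. This gives $\sum_{\ell>k}p_{j_\ell}\ge c(m-k+2)-1$. Let $\varphi(r)=\min\{1,e^{1-cr}\}$. Since $1-p\le e^{-p}$, we get $\lambda_k\le\varphi(m-k+2)$. The function $\varphi$ is nonincreasing and $\varphi(1)=1$, so (9) yields
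$$1+d_n\le\sum_{r=1}^{m+1}\varphi(r)\le\int_0^\infty\varphi(r)\,dr=\frac2c.\qquad∎$$

**Example 6.3 (Flags can help).** For $\mathbf p=(0,0,\frac13,0)$, Theorem 2.1 gives $\rho=\frac3{10}$, and Theorem 6.2 gives $\rho^*\le\frac13$. The following flagged rule attains $\frac13$.

Choose a target box. If $R_3=0$, choose boxes $1,2,3$ with probabilities $\frac14,\frac14,\frac12$. If $R_3=1$, choose box 1 or box 2 uniformly. Accept a target $j\le2$ if $X_j\ge S_3$, and accept target 3 if $X_3>M_2$. If the target is rejected, take box 4.

At value $x$, each of the first two boxes is accepted with probability $\frac16+\frac16\Pr[X_3\le x]\ge\frac13\Pr[X_3\le x]$. Box 3 is accepted with probability $\frac13\Pr[M_2<x]$. Independently of its value, box 4 is reached with probability at least $\frac13\Pr[X_3\le M_2]+\frac13\Pr[X_3'>M_2]=\frac13$. So the rule satisfies the analogue of (6) with constant $\frac13$, and $\rho^*=\frac13$.
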